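# WHICH SECANT FORMULAS ARE LEAST CHANGE FORMULAS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-Newton update is usually justified by a measure, i.e., a function of the eigenvalues of the scaled update, which it minimizes subject to the secant equation. We ask the converse question. Given an update formula, is there a single continuous measure, independent of the data, of which it is always the unique minimizer? We answer this for positive definite self-scaling Broyden formulas with locally Lipschitz parameters, for one secant equation in dimension $n\ge3$. Without sizing, such a measure exists if and only if the solutions of one scalar differential equation are convex. With sizing, two further conditions are needed.

Every constant-parameter formula in the convex class has a measure, which we give in terms of the exponential integral. Among these formulas only BFGS has a quasiconvex measure. Some smooth formulas that stay in the convex class have no measure at all.

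We also find all rational formulas of the above kind whose measure separates into a function of the largest and a function of the smallest eigenvalue. They form two families. The unsized members are a single curve joining BFGS, Hoshino's update and DFP. The second family is self-scaling, and its measures are in general elliptic integrals.

**Key words:** least change secant methods, Broyden class, sizing, multicriteria efficiency, revealed preference, eigenvalues.

## 1 Introduction

A secant method for unconstrained minimization keeps a symmetric positive definite (spd) approximation $B_c=H_c^{-1}$ of the Hessian. After a step $s$ with gradient change $y$, it replaces $B_c$ by a solution of

$$\min\ m(\lambda(H_cB_+))\quad\text{subject to}\quad B_+s=y,\ \ B_+\ \text{spd},\tag{1.1}$$

or by a formula modelled on such solutions. Here $\lambda$ is the vector of ordered eigenvalues and $m$ is a measure of change.

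The early derivations [8, 9] used Frobenius norms with weights that may depend on the data. Fletcher [7] showed that the fixed measure $\psi(A)=\operatorname{trace}A-\log\det A$ of [1] gives BFGS, and gives DFP when applied to the inverse. Other fixed measures lead to the optimally conditioned updates [4, 14], the sized DFP and inverse-sized BFGS updates [5], and the sized SR1 updates [18]. Further variational descriptions are in [10, 12]. These works all pass from a measure to a formula.

Wolkowicz and Zhao [19], extending a result of Byrd, treat the deviations of the eigenvalues from 1 as separate criteria. They obtain a *self-scaling efficient region* that contains the updates produced by the familiar measures, and they note that an efficient update minimizes a weighted sum of the criteria. Those weights, however, change with the data. Efficiency concerns one triple $(B_c,s,y)$, whereas a formula makes a choice for every triple. This suggests a question that we have not found in the literature: *which formulas are explained by one measure?* We know of no such measure in the literature even for the average of BFGS and DFP.

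Economists ask the same question when they recover a utility function from observed choices. We borrow from the two-commodity theory of Samuelson [16] and Rose [15] the idea of integrating the choices into indifference curves. That theory assumes that more is better. We assume no monotonicity of $m$, and we prove that the minimizer must nevertheless lie on the good side of the sized SR1 update.

The paper is organized as follows. The remainder of this section fixes notation and turns (1.1) into a problem in the plane. Section 2 gives the necessary and sufficient conditions and compares them with the efficient region. Section 3 treats the convex class. Section 4 classifies the rational formulas that have separable measures.

### 1.1 Preliminaries

Throughout, $n\ge3$. Put $a=y^TH_cy$, $b=y^Ts>0$, $c=s^TB_cs$, and

$$x=b/c,\qquad z=a/b,\qquad q=xz,\qquad v=q-x^2\ge0 .$$

The *data point* $P=(x,q)$ ranges over $\bar\Omega=\{x>0,\ q\ge x^2\}$. Let $\Omega$ be the part where $q>x^2$. We also use $(x,z)$ as coordinates. As in [19], the self-scaling Broyden class is

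$$B_+(t,\phi)=t\Big(B_c-\frac{B_css^TB_c}{c}+(1-\phi)c\,\delta\delta^T\Big)+\frac{yy^T}{b},\qquad \delta=\frac yb-\frac{B_cs}{c}.$$

With $t=1$, the values $\phi=1$ and $\phi=0$ give BFGS and DFP.

Let $A=H_c^{1/2}B_+H_c^{1/2}$, $e=B_c^{1/2}s/\sqrt c$ and $r=H_c^{1/2}y/\sqrt c$. The secant equation is $Ae=r$, where $e^Te=1$, $e^Tr=x$ and $r^Tr=q$. In an orthonormal basis adapted to $e$ and $r$, the update $B_+(t,\phi)$ becomes

$$A=\begin{pmatrix}x&\sqrt v\\ \sqrt v&(D+v)/x\end{pmatrix}\oplus tI_{n-2},\qquad D=t\,(\phi x+(1-\phi)z).\tag{1.2}$$

Denote the eigenvalues of the $2\times2$ block by $u\ge w$ and its trace by $T$. Then

$$uw=D,\qquad u+w=T=(q+D)/x,\qquad (u-x)(x-w)=v.\tag{1.3}$$

A *rule* is a pair of positive continuous functions $t,D$ on $\bar\Omega$, with $D$ locally Lipschitz and $D=tx$ when $v=0$. Thus $\{u,w\}=\{x,t\}$ on the parabola $v=0$. Any locally Lipschitz $t$ and $\phi$ that always give spd updates define a rule. The rule is *unsized* if $t\equiv1$. Let $\Lambda(P)$ be the ordered spectrum of (1.2), and let $\Sigma=\Lambda(\bar\Omega)$.

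A *measure* is any continuous real function on $\{\lambda_1\ge\dots\ge\lambda_n>0\}$. It *generates* a rule if, for all data, (1.2) is the unique solution of (1.1). We then call the rule a *least change rule*.

The form (1.2) is no restriction. A unique solution of (1.1) commutes with every orthogonal map fixing $e$ and $r$, so it has this form, with $t$ and $D$ depending only on $P$.

For $0<\alpha\le\beta$, the *chord* $\langle\alpha,\beta\rangle$ is the segment joining $(\alpha,\alpha^2)$ to $(\beta,\beta^2)$. A point of $\bar\Omega$ is *under* this chord if $q\le(\alpha+\beta)x-\alpha\beta$. By (1.3), the chord $\ell(P)=\langle w(P),u(P)\rangle$ passes through $P$ and has slope $T(P)$. Put $\Delta(\lambda)=\operatorname{conv}\{(\lambda_i,\lambda_i^2)\}$.

**Lemma 1.1** *A symmetric $A$ with $Ae=r$ and spectrum $\lambda$ exists if and only if $P\in\Delta(\lambda)$. If $\lambda=\Lambda(P)$, then (1.2) is the only such matrix.*

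**Proof.** The squared components of $e$ in an eigenbasis of $A$ express $P$ as a convex combination of the points $(\lambda_i,\lambda_i^2)$. Conversely, let $e_0$ be the vector of square roots of such weights. Then $(e_0,\operatorname{diag}(\lambda)e_0)$ has the same Gram matrix as $(e,r)$, so an orthogonal change of basis gives $A$.

Now let $\lambda=\Lambda(P)$. Three distinct points of a parabola are affinely independent, so $e$ lies in the sum of the eigenspaces for $u$ and $w$. Hence $\operatorname{span}\{e,r\}$ is invariant, and $A=tI$ on its orthogonal complement. The remaining entry is fixed by the trace. □

So $m$ generates a rule exactly when, for each $P$, the spectrum $\Lambda(P)$ is the only minimizer of $m$ on $\{\lambda:P\in\Delta(\lambda)\}$.

## 2 Least Change Rules

The *leaves* of a rule are the graphs of the maximal solutions in $\Omega$ of

$$dq/dx=T(x,q),\qquad\text{equivalently}\qquad dz/dx=D/x^2.\tag{2.1}$$

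The chord $\ell(P)$ is tangent at $P$ to the leaf through $P$. Along a leaf $q=h(x)$ we have $D=xh'-h$, so $dD/dx=xh''$ almost everywhere. Hence a leaf is convex if and only if $D$ is nondecreasing along it. Where $D$ is $C^1$, put

$$K=x^2\frac{\partial D}{\partial x}+D\frac{\partial D}{\partial z}=x^3\,(T_x+TT_q).$$

Here $D$ is differentiated in the coordinates $(x,z)$, and $T$ in the coordinates $(x,q)$.

**Theorem 2.1** *A rule is a least change rule if and only if all of the following hold:*

*(i) $w\le t\le u$ on $\Omega$, or equivalently $\phi\,(t-b/c)\le t$;*

*(ii) every leaf is convex (for $D\in C^1$, this says $K\ge0$);*

*(iii) $t$ is constant on every line segment contained in a leaf.*

*For an unsized rule, (ii) alone is necessary and sufficient.*

The two forms of (i) agree because $(u-t)(t-w)=t(z-x)(t-\phi(t-x))/x$. Condition (i) says that the update is on the good side of the sized SR1 update.

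### 2.1 Necessity

Let $m$ generate the rule. Put $V_m=m\circ\Lambda$ and $\Delta(P)=\Delta(\Lambda(P))$. By Lemma 1.1,

$$Q\in\Delta(P)\ \Longrightarrow\ V_m(Q)\le V_m(P),\ \text{ with equality only if }\Lambda(Q)=\Lambda(P).\tag{2.2}$$

A point of $\Omega$ lies on at most one side of the (possibly degenerate) triangle $\Delta(P)$. Therefore, for $P,Q\in\Omega$,

$$Q\in\ell(P),\ \ V_m(Q)=V_m(P)\ \Longrightarrow\ (u,w,t)(Q)=(u,w,t)(P).\tag{2.3}$$

*Step 1: $V_m$ is constant on leaves.* This is the argument of [16]. Let $P$ and $Q$ lie on one leaf. The Euler polygons for (2.1) that start at $P$ converge to the leaf. For small step length, each step moves from a vertex $S$ along $\ell(S)$, so it does not increase $V_m$. By continuity $V_m(Q)\le V_m(P)$, and the roles of $P$ and $Q$ can be exchanged. Together with (2.3), this proves (iii).

*Step 2: each leaf $q=h(x)$ is convex or concave.* By Step 1 and (2.3), a tangent line of the leaf is tangent wherever it meets the leaf.

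Suppose that $h'(x_1)=h'(x_2)$ with $x_1<x_2$. Subtract the tangent at $x_1$, so that $h(x_1)=h'(x_1)=0$. Put $\sigma(x)=h(x)/(x-x_1)$ and $\sigma(x_1)=0$. Then $\sigma'=(h'-\sigma)/(x-x_1)$. At a critical point of $\sigma$, the tangent passes through $(x_1,0)$, so $\sigma=h'=0$ there.

A positive maximum of $\sigma$ on $[x_1,x_2]$ would therefore be attained at $x_2$. This would give $h'(x_2)\ge\sigma(x_2)>0$, which is false. A negative minimum is excluded in the same way, so $h'$ is constant on $[x_1,x_2]$. Thus the continuous function $h'$ has connected level sets, and so it is monotone.

*Step 3.* Call a point $P$ of a leaf $\Gamma$ *bad* if $\Gamma$ is convex and $t\notin[w,u]$, or if $\Gamma$ is concave and $w<t<u$. We show that there are no bad points.

At a bad point, $\Delta(P)$ is a nondegenerate triangle lying on the same side of $\ell(P)$ as $\Gamma$. It therefore contains a neighborhood of $P$ in $\Gamma$. By Step 1 and (2.2), $\Lambda$ is constant on this neighborhood, and by continuity $(u,w,t)$ is constant near $P$ on $\Gamma$. The set of points of $\Gamma$ with this value of $(u,w,t)$ is thus open and closed.

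Hence $(u,w,t)$ is constant on $\Gamma$, and $\Gamma$ is the whole open chord $\ell(P)$. But $\{u,w\}=\{x,t\}$ on the parabola. This gives $t=u$ at the left end of the chord and $t=w$ at the right end, a contradiction.

*Step 4: no leaf is concave. In particular, no leaf is a straight line.* A concave leaf lies under a tangent chord, and hence in a compact subset of $\bar\Omega$. By maximality it ends on the parabola at both ends, say at $x=\alpha$ and $x=\beta>\alpha$.

Its slope at the left end is $\alpha+t$, and this is at least the mean slope $\alpha+\beta$. So $t=u>w$ there. Similarly $t=w<u$ at the right end. Hence $t=(u+w)/2$ somewhere on the leaf, and that point is bad.

Steps 2 and 4 give (ii), and Step 3 then gives (i). □

### 2.2 Sufficiency

A *level function* is a continuous $V:\bar\Omega\to\mathbb R$ that is constant on leaves and strictly increasing in $q$.

**Lemma 2.2** *Every rule has a level function.*

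**Proof.** Extend $T$ to the half-plane $x>0$ by $T(x,q)=T(x,\max(q,x^2))$. The extension is positive and locally Lipschitz. It is bounded when $x$ stays in a compact set and $q$ is bounded above. So the solution $h_P$ through $P$ is increasing and exists on an interval $(0,\beta_P)$. If $\beta_P$ is finite, then $h_P\to+\infty$ there, and we set $h_P=+\infty$ from $\beta_P$ on.

For fixed $\xi>0$, the map $P\mapsto\arctan h_P(\xi)$ is continuous. Distinct solutions do not cross. Hence $V(P)=\sum_{j\ge1}2^{-j}\arctan h_P(1/j)$ is a level function. □

Given a level function $V$, let $M(\alpha,\beta)$ be its maximum on the chord $\langle\alpha,\beta\rangle$. The function $M$ is continuous, and $M(\alpha,\beta)\ge V(P)$ for every $P$ under the chord. In particular, $M$ does not decrease when the interval $[\alpha,\beta]$ is enlarged.

**Lemma 2.3** *Suppose that (ii) holds. Then:*

1. *on any segment of a chord, $V$ attains its minimum at an endpoint;*
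2. *$M(w(Q),u(Q))=V(Q)$ for all $Q\in\bar\Omega$;*
3. *if $P$ is under $\ell(Q)$ and $V(P)\ge V(Q)$, then $P=Q$ or the open segment $PQ$ lies in a leaf.*

**Proof.** Let $\ell$ be a chord and let $S\in\ell\cap\Omega$. If $\ell(S)\ne\ell$, then $\ell$ crosses the leaf at $S$, so $S$ is not a local minimizer of $V|_\ell$. If $\ell(S)=\ell$, then $S$ is a local maximizer, by convexity. So every interior local minimizer is also a local maximizer. If 1 failed, the minimizers would form an open and closed proper subset of the segment. This proves 1.

For 2, first let $Q\in\Omega$, and suppose that $V(Q')>V(Q)$ for some $Q'\in\ell(Q)$. By 1, $V\ge V(Q)$ on the segment $QQ'$. Let $S$ be its last point with $V(S)=V(Q)$. Then $S$ is either $Q$ or an interior local minimizer. In both cases it is a local maximizer, contrary to its choice. Points $Q$ on the parabola follow by continuity.

For 3, the point $P'$ of $\ell(Q)$ vertically above $P$ satisfies $V(P)\le V(P')\le V(Q)$. Hence $P=P'$. By 1 and 2, $V$ is constant on $PQ$. So $\ell(S)=\ell(Q)$ at every interior point $S$, and the segment solves (2.1). □

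**Proposition 2.4** *Suppose that (i)–(iii) hold. Let $m$ be a measure with $m(\lambda)\ge M(\lambda_n,\lambda_1)$, with equality exactly on $\Sigma$. Then $m$ generates the rule, and $V_m=V$. One such measure is $M(\lambda_n,\lambda_1)+\operatorname{dist}(\lambda,\Sigma)$.*

**Proof.** By (i), the extreme entries of $\Lambda(P)$ are $u$ and $w$. So $V_m=V$ by Lemma 2.3.

If $P\in\Delta(\lambda)$, then $P$ is under $\langle\lambda_n,\lambda_1\rangle$, and so $m(\lambda)\ge V(P)$. Equality forces $\lambda=\Lambda(Q)$ for some $Q$ with $V(Q)=V(P)$. Part 3 of Lemma 2.3, condition (iii) and continuity then give $\Lambda(Q)=\Lambda(P)$.

Finally, $\Sigma$ is closed in the domain of $m$. Indeed, when $\Lambda(P)$ converges there, the inclusion $P\in\Delta(P)$ keeps $P$ in a compact subset of $\bar\Omega$. □

It remains to treat an unsized rule satisfying (ii). Condition (iii) is then trivial. Suppose that $w(P)>1$ for some $P\in\Omega$. At the right end $S$ of $\ell(P)$ we have $T(S)=u(P)+1<T(P)$. Near $S$ the chord is therefore steeper than the leaves, and $V$ increases strictly along it towards $S$. Since $V(S)\le V(P)$, this contradicts part 1 of Lemma 2.3. The case $u(P)<1$ is symmetric. So (i) holds, and Theorem 2.1 is proved. □

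For an unsized least change rule we can say more. Let $\alpha\le1\le\beta$. On $\langle\alpha,\beta\rangle$, the function $T-(\alpha+\beta)$ runs from $1-\beta\le0$ to $1-\alpha\ge0$, so this chord is $\ell(P)$ for some $P$. Hence $\Sigma=\{(u,1,\dots,1,w):0<w\le1\le u\}$, and Proposition 2.4 applies to

$$m(\lambda)=M\big(\min(\lambda_n,1),\max(\lambda_1,1)\big)+\sum_{i>1}(\lambda_i-1)_++\sum_{i<n}(1-\lambda_i)_+ .\tag{2.4}$$

By part 3 of Lemma 2.3, $M$ is strictly monotone on these chords. So (2.4) increases strictly whenever an eigenvalue moves away from 1, as a measure of change should.

### 2.3 Comparison with the Efficient Region

**Corollary 2.5**

1. *At data with $ac>b^2$, an spd update $B_+(t,\phi)$ is selected by some least change rule if and only if $\phi(t-b/c)\le t$.*
2. *Let $\phi\in[0,1]$ be constant. Let $t>0$ be locally Lipschitz and nondecreasing in $b/c$ and in $a/b$. Then $(t,\phi)$ is a least change rule.*
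3. *The unsized rule $\phi=b/(b+c)$ always lies in the convex class, but no measure generates it.*

**Proof.** In 1, necessity is (i). For the converse, take $D=t_0x$, with the constant $t_0$ chosen to give the required value of $D$ at the given point. Then $D$ increases strictly along leaves, and $w\le t_0\le u$. Modify $t\equiv t_0$ continuously near the given point, within $[w,u]$, so that it takes the required value there.

In 2, condition (i) is immediate. Both $x$ and $z$ increase strictly along leaves, and hence so does $D$. This gives (ii) and (iii).

In 3 we have $D=(x^2+z)/(1+x)$. At $x=2$ this gives $K=(12-z)/3$, which is negative for $z>12$. □

Part 2 covers the whole constant-parameter Oren–Luenberger family [13], in which $t$ is a fixed convex combination of $b/c$ and $a/b$. It also covers the selective sizing $t=\min(1,b/c)$ tested in [19], following [3].

Part 3 shows that being efficient for all data does not make a formula a least change rule. Part 1 shows that, of the two curves bounding the region of [19], only the sized SR1 curve constrains every measure. For example, BFGS sized by $t=b/c$ is outside that region whenever $b/c<1$ and $ac>b^2$. Nor does it arise from the Bregman divergences of [12]. Yet it has $D=x^2$ and the level function $\sqrt{z-x}=\sqrt u-\sqrt w$. By Proposition 2.4, it is generated by

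$$\sqrt{\lambda_1}-\sqrt{\lambda_n}+\sum_{1<i<n}\big|\lambda_i-\sqrt{\lambda_1\lambda_n}\big| .$$

## 3 Measures for the Convex Class

Let $t\equiv1$ and let $\phi$ be constant. If $\phi>1$, the update is not always spd. If $\phi<0$, condition (i) fails for large $x$. For $\phi\in[0,1]$, put $k=1-\phi$ and

$$V_\phi(x,z)=z\,e^{k/x}-\phi\int_1^x e^{k/\xi}\,\frac{d\xi}{\xi}.$$

For $k>0$ the integral equals $\operatorname{Ei}(k)-\operatorname{Ei}(k/x)$. For $0<w\le1\le u$, put

$$M_\phi(w,u)=V_\phi\big(x_*,\ u+w-uw/x_*\big),$$

where $x_*$ is the positive root of $\phi x^2+(k(u+w)-uw)x-kuw=0$.

**Theorem 3.1** *Let $\phi\in[0,1]$, and consider the unsized rule with constant parameter $\phi$.*

1. *The rule is generated by the measure (2.4) with $M=M_\phi$.*
2. *On $\Sigma$, every measure that generates the rule is a strictly increasing function of $M_\phi$.*
3. *The rule is generated by a quasiconvex measure if and only if $\phi=1$.*

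On $\Sigma$, the functions $M_1$ and $\log M_0$ equal $\psi(A)$ and $\psi(A^{-1})$, up to additive constants. So the theorem extends the result of [7] to the convex class. It also shows that Fletcher's measures are unique on $\Sigma$ up to relabelling their values.

Before the proof we record two facts. First, differentiating (1.3) along a leaf, where $dD=x\,dT$, gives

$$(u-w)\,du=(u-x)\,dT,\qquad (u-w)\,dw=(x-w)\,dT.\tag{3.1}$$

**Lemma 3.2** *Let $m$ generate a rule. Suppose that $D$ is $C^1$ and $K>0$ on an open set $U\subset\Omega$. Then $V_m$ is strictly increasing in $q$ on vertical segments in $U$.*

**Proof.** Let $P\in U$, and let $S\ne P$ be a nearby point of $\ell(P)$. Since $K>0$, the point $S$ lies strictly below the leaf through $P$, and $T(S)\ne T(P)$. By (2.2) and (2.3), $V_m(S)<V_m(P)$. The leaves through such points $S$ pass through all points slightly below $P$. This holds at each $P$, and $V_m$ is continuous, so the claim follows. □

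**Proof of Theorem 3.1.** Here $D=\phi x+kz$ and $K=\phi x^2+kD>0$. Along (2.1),

$$dV_\phi/dx=e^{k/x}(D-kz-\phi x)/x^2=0,$$

so $V_\phi$ is a level function. The point $P$ with $\ell(P)=\langle w,u\rangle$ satisfies $z=u+w-uw/x$ and $uw=\phi x+kz$. Hence its abscissa is $x_*$, and Lemma 2.3 gives $M=M_\phi$. This proves 1.

The derivative of $V_\phi(x,x)$ is $e^{k/x}(1-1/x)$. So each nonempty set $\{x:V_\phi(x,x)<\gamma\}$ is an interval containing 1. Each level set of $V_\phi$ in $\Omega$ is therefore a single leaf, which meets the line $x=1$. Now 2 follows from Step 1, Lemma 3.2 and continuity.

For 3, the convex measure $\psi$ generates BFGS [7]. Let $k>0$, and suppose that a quasiconvex measure generates the rule. By 2, each set $\{(u,w):M_\phi(w,u)\le\gamma\}$ is convex. The image of the leaf $V_\phi=\gamma$ is part of its lower boundary. By (3.1), $u$ increases with $x$ on this curve, and the curve has slope $(x-w)/(u-x)$. This slope must therefore be nondecreasing in $x$.

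Fix $x$ and let $\gamma\to\infty$. Then $z\sim\gamma e^{-k/x}$, $u\sim z(x+k)/x$ and $w\to kx/(x+k)$. Thus

$$\gamma\,\frac{x-w}{u-x}\ \longrightarrow\ \frac{x^3e^{k/x}}{(x+k)^2}.$$

The limit tends to $+\infty$ as $x\to0$, so it is not nondecreasing. This is a contradiction. □

## 4 Separable Measures

The measures in Section 3 are more complicated than $\psi$ or the condition number. We now determine when a simple measure and a simple formula can occur together.

Call a rule *rational* if $D$ is a rational function of $x$ and $z$. Call it *separable* if it is generated by a measure $m$ with

$$m(\Lambda(P))=f_+(u(P))+f_-(w(P))\qquad\text{for all }P,$$

for some functions $f_\pm$. No smoothness of $f_\pm$ is assumed. For example, an unsized rule generated by a sum $\sum_if_i(\lambda_i)$ is separable.

**Theorem 4.1** *A rational rule is separable if and only if it satisfies (i) and has one of the forms*

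$$\text{(A)}\quad D=t_0\,x\,\frac{p(z)}{p(x)},\ \ \deg p\le1,\ t_0>0;\qquad\qquad\text{(B)}\quad D=x^2\,\frac{p(z)}{p(x)},\ \ \deg p\le2,$$

*where $p$ is a polynomial that is positive on $(0,\infty)$. One may take*

$$\text{(A)}\quad f_+=f_-=\int\frac{(\lambda-t_0)\,d\lambda}{\lambda\,p(\lambda)};\qquad\qquad\text{(B)}\quad f_+=-f_-=\int\frac{d\lambda}{\sqrt{\lambda\,p(\lambda)}} .$$

In (B), the choice $p=\lambda$ gives the optimally conditioned updates and the logarithm of the condition number. The choice $p=1$ gives the sized BFGS example of Section 2.3. A general quadratic $p$ gives an elliptic integral, and the rationality of the update is then a form of Euler's addition theorem.

Before proving the theorem, we establish a local result. Its proof adapts the classical count of the apparent double points of a space curve, here the curve $f'(\lambda)(1,\lambda,\lambda^2)$ on a quadric cone.

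**Proposition 4.2** *Let $T$ be rational. Suppose that $P\mapsto(u,w)$ is an analytic diffeomorphism from an open set $U\subset\Omega$ onto a rectangle $J_+\times J_-$. Suppose that nowhere vanishing real functions $\rho_\pm$ on $J_\pm$ satisfy*

$$\frac{\rho_+(u)}{u-x}=\frac{\rho_-(w)}{w-x}\quad\text{on }U.\tag{4.1}$$

*Then one of the following holds, with real polynomials $C,L,R$:*

- *both $\rho_\pm$ equal $C/L$, where $\deg C\le3$ and $\deg L\le1$;*
- *both $\rho_\pm^2$ equal $R$, where $\deg R\le4$.*

**Proof.** The inverse of the diffeomorphism is analytic and semialgebraic. Fixing $w$ or $u$ in (4.1) shows that $\rho_\pm$ are algebraic functions. Let their degrees be $d_\pm$ and their complex branches be $\rho_{+,i}$ and $\rho_{-,j}$. Call $\rho_\pm$ *conjugate* if they have the same minimal polynomial. Choose a finite set $E\subset\mathbb C$ outside which all branches are analytic and nonzero, and distinct branches have distinct values.

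Define the *excess* $\epsilon_\pm$ of $\rho_\pm$ as follows. Add up the (possibly fractional) pole orders of all its branches at finite points. Then add $(g-2)_+$ for each branch that grows like $\lambda^{g}$ at infinity.

*Continuation.* For complex $\mu,\nu,x$ put

$$\Phi_{ij}=\frac{\rho_{+,i}(\mu)}{\mu-x}-\frac{\rho_{-,j}(\nu)}{\nu-x}.$$

For $\mu\ne\nu$ outside $E$, the equation $\Phi_{ij}=0$ has at most one root $x$. This root is simple and equals

$$X=\frac{\mu\rho_{-,j}(\nu)-\nu\rho_{+,i}(\mu)}{\rho_{-,j}(\nu)-\rho_{+,i}(\mu)}.$$

Write $T=T_1/T_2$ with polynomials $T_1,T_2$. For the original branches on $J_+\times J_-$, we have $T_1=(\mu+\nu)T_2$ at the point $(X,(\mu+\nu)X-\mu\nu)$. By analytic continuation in $\mu$ and $\nu$ separately, this identity holds for all $i,j$. So, for $\mu\ne\nu$ outside $E$ and $q=(\mu+\nu)x-\mu\nu$,

$$\Phi_{ij}=0,\ \ T_2(x,q)\ne0\quad\Longrightarrow\quad\mu+\nu=T(x,q).\tag{4.2}$$

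*An auxiliary function.* Fix $P=(x,q)\in U$. Substitute $\mu=x+\xi$ and $\nu=x-v/\xi$, so that $q=(\mu+\nu)x-\mu\nu$. The product $N(\xi)=\prod_{i,j}\Phi_{ij}$ is symmetric in the branches, so it is a rational function of $\xi$. We choose $P$ so that $T_2(P)\ne0$, $x\notin E$, and the following hold.

(a) If one of $\mu,\nu$ is in $E$, then the other is not, and no $\Phi_{ij}$ tends to zero there.

(b) At the two points $\xi^2=-v$, where $\mu=\nu$, we have $\mu\notin E$ and $\xi\rho'(\mu)\ne\rho(\mu)$ for every branch $\rho$.

(c) The leading terms of the two fractions in $\Phi_{ij}$ do not cancel as $\xi\to0$ or $\xi\to\infty$.

Each condition fails only on a proper algebraic subset. For (a), with $\mu\in E$ fixed, use $(x,\nu)$ as coordinates for $P$. For each $\nu\notin E$, each factor excludes at most one $x$. For (b), use the coordinates $(\mu,\xi)$ and the fact that $\rho\ne0$. For (c), cancellation requires $g=2$, and it then determines $v$ from $x$. So the admissible $P$ are dense in $U$.

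*Poles of $N$.* As $\xi\to\infty$,

$$\Phi_{ij}=\rho_{+,i}(x+\xi)/\xi+\xi\,\rho_{-,j}(\nu)/v$$

has a pole of order $1+(g-2)_+$, where $g$ is the growth exponent of $\rho_{+,i}$. The point $\xi=0$ is symmetric. Adding the poles over $E$, and using (a), we find that $N$ has exactly

$$2d_+d_-+d_-\epsilon_++d_+\epsilon_-\tag{4.3}$$

poles on the Riemann sphere, counted with multiplicity.

*Zeros of $N$.* These have $\xi\ne0,\infty$ and $\mu,\nu\notin E$.

At a zero with $\mu\ne\nu$, (4.2) gives $\{\mu,\nu\}=\{u(P),w(P)\}$. This leaves two values of $\xi$. At each of them at most $\min(d_+,d_-)$ factors vanish, since distinct branches have distinct values.

Each such factor has a simple zero. To see this, use $(\xi,x,v)$ as coordinates in place of $(\mu,\nu,x)$. The function $\Phi_{ij}$ has nonzero gradient on its zero set. By (4.2), that set lies locally in the surface $2x+\xi-v/\xi-T(x,x^2+v)=0$. The defining function of this surface has $\xi$-derivative $(\mu-\nu)/\xi\ne0$. The two gradients are proportional, so $\partial\Phi_{ij}/\partial\xi\ne0$.

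At each of the two points with $\mu=\nu$, a factor vanishes only if its two branches are the same function $\rho$. Its derivative there is $2(\xi\rho'(\mu)-\rho(\mu))/\xi^2$, which is nonzero by (b).

*Comparison.* The number of zeros of $N$ equals (4.3).

Suppose that $\rho_\pm$ are not conjugate. Then (4.3) is at most $2\min(d_+,d_-)$. Hence $d_\pm=1$ and $\epsilon_\pm=0$, so $\rho_\pm$ are polynomials of degree at most 2. Moreover, both values of $\xi$ are zeros. Multiplying the two resulting equations gives $\rho_+(u)\rho_+(w)=\rho_-(u)\rho_-(w)$ on a dense subset of the rectangle, and hence identically. Thus $\rho_+^2=\rho_-^2$, and the second alternative holds.

Suppose that $\rho_\pm$ are conjugate, with degree $d$ and excess $\epsilon$. Then $2d^2+2d\epsilon\le4d$, i.e., $d+\epsilon\le2$. If $d=1$, then $\epsilon\le1$, which is the first alternative.

If $d=2$, then $\epsilon=0$ and two factors vanish at $\xi=u-x$. So the ratio of the two branches $\rho_1,\rho_2$ is the same at $u$ and at $w$, up to inversion. The rational function $(\rho_1+\rho_2)^2/(\rho_1\rho_2)$ then takes the same value at $u$ and at $w$ on a dense subset of the rectangle, so it is constant. Hence $\rho_2/\rho_1$ is constant. Since $\rho_1+\rho_2$ is rational and $\rho_1$ is not, we get $\rho_2=-\rho_1$. So $\rho_1^2$ is rational, and $\epsilon=0$ makes it a polynomial of degree at most 4. □

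**Proof of Theorem 4.1.** Let the rule be rational and separable. Then (i) and (ii) hold by Theorem 2.1.

The rational function $K$ is not identically zero. Otherwise $T$ would be constant on a piece of some chord $\ell(P)$, and hence on all of it. That chord would be a leaf, contrary to Step 4. So $K>0$ on some open set where $D$ is analytic.

The Jacobian determinant of $(x,q)\mapsto(T,D)$ is $-K/x^3$. We may therefore choose a small open set $U$ on which $(u,w)$ are analytic coordinates filling a rectangle. By (3.1), the leaves are analytic graphs in these coordinates, with positive slope $(x-w)/(u-x)$. The function $f_+(u)+f_-(w)$ is constant on them, and by Lemma 3.2 it is strictly monotone across them. So $f_\pm$ are strictly monotone, and $f_-$ is differentiable at some point.

Use the leaf through an arbitrary point $(u,w)$ of the rectangle. It shows that $f_+$ is differentiable at $u$ if and only if $f_-$ is differentiable at $w$, and that then

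$$f_+'(u)(u-x)=f_-'(w)(w-x).\tag{4.4}$$

Hence both functions are differentiable everywhere. If either derivative vanished at one point, (4.4) would make both vanish identically, which is impossible. So Proposition 4.2 applies to $\rho_\pm=1/f'_\pm$, and it gives

$$L(u)(u-x)C(w)=L(w)(w-x)C(u)\qquad\text{or}\qquad(u-x)^2R(w)=(w-x)^2R(u).$$

Let $L_j,C_j,R_j$ be the Taylor coefficients at $x$, and put $\tau=T-2x$. Expand, use $(u-x)(w-x)=-v$, and divide by $u-w$. The two equations become

$$(L_1C_0+L_0C_3v)\,\tau=L_1v(C_1+C_3v)-L_0(C_0+C_2v),\tag{4.5}$$

$$(R_0-R_4v^2)\,\tau=v(R_1+R_3v).\tag{4.6}$$

By rationality and continuity, the relevant identity holds on all of $\bar\Omega$.

On $v=0$ we have $\tau=t-x$, so (4.5) reads $C(x)L(t)=0$. Hence $L$ has a root $t_0>0$. Replacing $B_c$ by $t_0B_c$, we may assume that $L=\lambda-1$.

Write $C$, respectively $R$, as $\sum\gamma_j\lambda^j$. Substituting $D=x^2+x\tau-v$ turns (4.5) and (4.6) into

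$$\big[C(x)+\gamma_3x(x-1)(z-x)\big]D=\gamma_0x(1+x-z)+x^2(\gamma_1+\gamma_2z+\gamma_3z^2),$$

$$\big[R(x)-\gamma_4x^2(z-x)^2\big]D=\gamma_0x(2x-z)+x^3(\gamma_1+\gamma_2z+\gamma_3z^2+\gamma_4z^3).$$

Suppose that $\gamma_0\ne0$. Taking $z=2$ and $x\to0$ gives $D/x\to-1$ in the first identity and $D/x\to-2$ in the second. Suppose instead that the top coefficient ($\gamma_3$, respectively $\gamma_4$) is nonzero. Taking $x=1/2$ and $z\to\infty$ gives $D/z\to-1$, respectively $D/z\to-1/2$.

Since $D>0$, these coefficients all vanish. Thus $C$, respectively $R$, equals $\lambda p(\lambda)$, and $D$ has the form (A), respectively (B). A positive root of $p$ would make $D$ vanish somewhere, so we may take $p>0$.

Conversely, let the rule satisfy (i) and have the form (A) or (B). Along a leaf,

$$\frac{d\log D}{dx}=\frac{p(t_0)}{x\,p(x)}\ \ \text{in (A)},\qquad\frac{d\log D}{dx}=\frac2x+\frac{p'(z)-p'(x)}{p(x)}\ \ \text{in (B)}.$$

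Both expressions are positive, so (ii) and (iii) hold.

Reversing the algebra above gives (4.4) on $\Omega$ for the stated $f_\pm$. Also $f_+'(u)>0>f_-'(w)$. This is evident in (B), and in (A) it follows from (4.4) and $w<x<u$. By (3.1), $V=f_+(u)+f_-(w)$ is constant on leaves. Differentiating (1.3) at fixed $x$ and using (4.4) gives

$$\partial V/\partial q=\big(f_+'(u)-f_-'(w)\big)/(u-w)>0.$$

So $V$ is a level function, and Proposition 2.4 supplies a measure with $V_m=V$. □

**Corollary 4.3** *The unsized rational separable rules are exactly*

$$\phi=\frac{(1-\theta)c}{(1-\theta)c+\theta b},\qquad 0\le\theta\le1 .$$

*For $0<\theta<1$, this update is the unique spd solution of $B_+s=y$ that minimizes*

$$\log\det\big((1-\theta)B_c+\theta B_+\big)-(1-\theta)\log\det B_c-\theta\log\det B_+ .\tag{4.7}$$

*In particular, BFGS and DFP are the only separable unsized rules with constant $\phi$.*

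**Proof.** On the parabola, (B) gives $t=x$ and (A) gives $t=t_0$. So an unsized rule must be of type (A), with $t_0=1$ and, after normalization, $p=1-\theta+\theta\lambda$ with $0\le\theta\le1$. This is the stated $\phi$. It lies in $[0,1]$, so (i) holds.

Let $f$ be the integral in (A), normalized by $f(1)=0$. Then $M(w,u)=f(u)+f(w)$ for $w\le1\le u$, and

$$\sum_if(\lambda_i)\ \ge\ M\big(\min(\lambda_n,1),\max(\lambda_1,1)\big)\ \ge\ M(\lambda_n,\lambda_1).$$

Equality holds throughout exactly on $\Sigma$. By Proposition 2.4, $\sum_if(\lambda_i)$ generates the rule. For $0<\theta<1$, this sum is (4.7) divided by $\theta(1-\theta)$. □

The values $\theta=0,\frac12,1$ give BFGS, Hoshino's update [11] and DFP. Up to a constant factor, (4.7) is the log-determinant $\alpha$-divergence of [2], whose symmetric case is studied in [17].

## 5 Conclusion

Efficiency constrains an update at each data point separately. Being generated by a measure also constrains how the update varies with the data, and Theorem 2.1 gives the exact condition. The parametrization of the Broyden class matters here. A constant $\phi\in(0,1)$ has a measure, but never a separable or quasiconvex one. The curve of Corollary 4.3 joins the same two endpoints and has the elementary measures (4.7).

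Our results concern one secant equation, unique minimizers, and rules that are continuous and positive definite for all data. They do not cover the unsafeguarded SR1 update or formulas that switch discontinuously. We make no claim that the existence of a measure implies convergence or good numerical performance. In particular, the new members of family (B) have yet to be tested; see [6] for the algorithmic setting.
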